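# A Short Proof of the State Evolution Phase Transition for Non-Uniformly Sparse Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Som, Potter, and Schniter located the noiseless phase transition of approximate message passing (AMP) for non-uniformly sparse signals: state evolution (SE) gives perfect recovery exactly when a weighted sum of minimax thresholding risks is below the undersampling ratio. We prove this from one identity, which says that the squared error of soft thresholding is the squared signal clipped to an interval proportional to the noise variance. The proof takes no derivative, evaluates no Gaussian tail integral, and quotes no property of the thresholding risk. We also settle the case of equality, where the answer depends on whether the least-favorable prior, which has mass at infinity, is admitted. The same identity gives the minimax noise sensitivity.**

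## I. Introduction

Suppose that a vector $x^{\mathsf{true}}\in\mathbb R^N$ is to be recovered from

$$y=Ax^{\mathsf{true}}+w,\qquad w\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where $A$ is $n\times N$ and $n/N\to\delta>0$. The vector is *non-uniformly sparse* if its indices fall into $S$ known subsets, where subset $s$ holds a fraction $\xi_s$ of the indices and has activity rate $\epsilon_s$. Som, Potter, and Schniter [1] run AMP with a separate minimax threshold on each subset. Their Theorem 1 states that the noiseless SE converges to zero if and only if

$$M\triangleq\sum_{s=1}^S\xi_sM^\pm(\epsilon_s)<\delta,\tag{2}$$

where $M^\pm$ is the minimax risk of soft thresholding.

This paper gives a self-contained proof, which occupies Sections III-A to III-C. Like the theorem in [1], our results concern the scalar SE recursion. Its agreement with the algorithm is a separate question [2].

The argument in [1] obtains sufficiency from the definition of $M^\pm$. It quotes the worst-case risk from [3] and does not argue necessity separately. Related work supplies three routes to the missing information.

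- Donoho, Maleki, and Montanari [4] treat $S=1$. They differentiate the SE map to find its slope at zero, and differentiate again to prove concavity.
- Donoho, Johnstone, and Montanari [5] use the weaker property that the map is star-shaped, which follows from monotonicity of the risk. For soft thresholding, the usual proof of that monotonicity differentiates a three-piece Gaussian integral, and the risk at infinity is then computed separately (cf. [6]).
- Oymak and Hassibi [7] bound the error of any proximal denoiser pointwise by a distance to a subdifferential. A separate small-noise analysis shows that the bound is sharp.

We borrow the plan of studying the normalized risk near zero from [4], [5], and our quantity $b$ below is the scalar case of the bound in [7, Lemma 4.2]. We also start from the standard description of soft thresholding by projection onto an interval. The simplification is to write the loss in a form that shows monotonicity, the upper bound, and its sharpness together, before any expectation is taken.

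## II. Background

### A. Soft Thresholding and Minimax MSE

Let $\eta(u;\theta)=\operatorname{sgn}(u)(|u|-\theta)_+$, and let $\mathcal F_\epsilon$ be the set of laws of $X$ with $\Pr\{X\ne0\}\le\epsilon$. With $V\sim\mathcal N(0,1)$ independent of $X$, the minimax mean-squared error (MSE) is

$$M^\pm(\epsilon)\triangleq\inf_{\tau\ge0}\ \sup_{\nu\in\mathcal F_\epsilon}\mathbb E\,[\eta(X+V;\tau)-X]^2.\tag{3}$$

A minimizing $\tau$ is called a *minimax threshold*.

The least-favorable prior $\nu^*(\epsilon)$ of [1, eq. (24)] has mass $1-\epsilon$ at $0$ and mass $\epsilon/2$ at each of $\pm\infty$. To include it, we allow priors on $[-\infty,\infty]$ and define the loss at $X=\pm\infty$ as its limit. We will see that this limit exists and that (3) is unaffected.

### B. State Evolution

Give subset $s$ a threshold $\tau_s$ and a prior $X_s\sim\nu_s\in\mathcal F_{\epsilon_s}$. We call $\underline\nu=(\nu_1,\dots,\nu_S)$ *saturated* if $\Pr\{X_s\neq0\}=\epsilon_s$ for every $s$, and we write $\underline\nu^*$ for the choice $\nu_s=\nu^*(\epsilon_s)$. The normalized MSE at noise variance $q>0$ is

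$$R(q)\triangleq\frac1q\sum_s\xi_s\,\mathbb E\big[\eta(X_s+\sqrt q\,V;\tau_s\sqrt q)-X_s\big]^2.\tag{4}$$

The SE of [1, eqs. (42)–(43)] is then

$$m_{t+1}=q_tR(q_t),\qquad q_t\triangleq\sigma^2+m_t/\delta,\tag{5}$$

with $m_{t+1}=0$ if $q_t=0$. We allow any $m_0\in(0,\infty)$. This includes the usual initialization at the second moment of the signal, whenever that is finite and nonzero.

A subset with $\xi_s=0$ contributes nothing to (2) or (4). Neither does a subset with $\epsilon_s=0$, whose minimax threshold is $\infty$. We discard such subsets and assume that at least one remains, since otherwise $M=m_1=0$. We never use $\sum_s\xi_s=1$.

## III. Non-uniform Sparsity

### A. The Clipping Identity

For real $x,v$ and $\tau\ge0$, put

$$a\triangleq(|v|-\tau)_+^2,\qquad b\triangleq\begin{cases}(v-\tau\operatorname{sgn}x)^2&\text{if }x\ne0,\\ a&\text{if }x=0.\end{cases}$$

**Lemma 1.** *We have $a\le b$ and, for every $q>0$,*

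$$\frac1q\big[\eta(x+\sqrt q\,v;\tau\sqrt q)-x\big]^2=\max\Big\{a,\ \min\Big\{\frac{x^2}{q},\,b\Big\}\Big\}.\tag{6}$$

*Proof.* The case $x=0$ is the definition of $\eta$. By scaling and the symmetry $(x,v)\mapsto(-x,-v)$, we may take $q=1$ and $x>0$. The definition of $\eta$ says that $e=\eta(x+v;\tau)-x$ is the point of $[v-\tau,v+\tau]$ nearest to $-x$.

If $v\ge\tau$, this point is $v-\tau$, so $e^2=a=b$.

If $v<\tau$, both $-x$ and the left endpoint are negative, so $e\le0$. Hence $-e$ is the point of $[(-v-\tau)_+,\ \tau-v]=[\sqrt a,\sqrt b]$ nearest to $x$. Squaring gives (6). ∎

In particular, the normalized loss at $x=\pm\infty$ is $b$.

### B. The Normalized MSE

As $q\downarrow0$, the right side of (6) increases to $b$. Let $a_s,b_s$ be the values of $a,b$ at $(X_s,V,\tau_s)$, and let $p_s=\Pr\{X_s\ne0\}$. Since $V$ has mean zero and variance one, $\mathbb E\,b_s=g(p_s,\tau_s)$, where

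$$g(p,\tau)\triangleq p(1+\tau^2)+(1-p)\,\mathbb E(|V|-\tau)_+^2.$$

This is nondecreasing in $p$, because the last expectation is at most $1$. Put $G\triangleq\sum_s\xi_s\,g(\epsilon_s,\tau_s)$. Averaging (6), and using monotone convergence for the limit, gives

$$R(q)\le G\quad\text{for every prior, with equality for }\underline\nu^*,\tag{7}$$

$$R(q)\uparrow G\ \text{ as }q\downarrow0\quad\text{for every saturated prior.}\tag{8}$$

A saturated prior also has $R(q)>0$, since $G>0$ and (6) is positive whenever $b$ is.

For a single subset of weight one, $R(q)$ is the unit-noise risk of $X/\sqrt q$, whose law is again in $\mathcal F_\epsilon$. So (7) and (8) show that the supremum in (3) equals $g(\epsilon,\tau)$, with or without mass at infinity. For $\epsilon>0$, this function of $\tau$ is continuous and tends to infinity, so a finite minimax threshold exists. Consequently $G\ge M$ for all thresholds, and $G=M$ for minimax thresholds.

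### C. The Case of Noiseless Observations

Take $\sigma=0$ and minimax thresholds. Then (5) reads

$$\frac{m_{t+1}}{m_t}=\frac{R(m_t/\delta)}{\delta}.\tag{9}$$

By (7), this ratio is at most $M/\delta$, with equality for $\underline\nu^*$. For a saturated prior, all $m_t$ are positive, and (8) shows that

$$m_t\to0\quad\Longrightarrow\quad m_{t+1}/m_t\to M/\delta.\tag{10}$$

A positive sequence tending to zero cannot have a limiting ratio above one. We have proved the following.

**Theorem 1.** *Let $\sigma=0$ and let the thresholds be minimax. Then $m_t\to0$ for every prior $\underline\nu$ if and only if*

$$\sum_{s=1}^S\xi_sM^\pm(\epsilon_s)<\delta.$$

*More precisely, $m_t\le(M/\delta)^tm_0$ for every prior, with equality for $\underline\nu^*$. If $M>\delta$, then $m_t\not\to0$ for every saturated prior, including every real-valued one.*

### D. The Case of Equality

Mass at infinity matters in Theorem 1 only when $M=\delta$. The next result, which the proof above does not need, describes real-valued priors in that case.

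**Proposition 1.** *Let $\sigma=0$ and $M=\delta$, with minimax thresholds and real-valued priors. If every $\epsilon_s$ is $0$ or $1$, then $m_t=m_0$ for all $t$. Otherwise $m_t\to0$.*

*Proof.* If $\epsilon_s=1$, then $\tau_s=0$ and the denoiser is the identity. So in the first case $R\equiv M$, and the claim follows from (9).

Otherwise fix $s$ with $0<\epsilon_s<1$. Since $(|V|-\tau)_+^2\le(|V|-\tau)^2$, all small $\tau>0$ satisfy

$$g(\epsilon_s,\tau)\le1+\tau^2-2(1-\epsilon_s)\tau\,\mathbb E|V|<1=g(\epsilon_s,0).$$

Hence $\tau_s>0$.

We claim that $R(q)<M$ for every $q>0$. If $p_s=0$, this follows from $g(0,\tau_s)<g(\epsilon_s,\tau_s)$. If $p_s>0$, the event

$$\{X_s\ne0,\ \ V\operatorname{sgn}X_s<-|X_s|/\sqrt q\}$$

has positive probability. On it, $b_s=(|V|+\tau_s)^2$ exceeds both $a_s$ and $X_s^2/q$, so (6) is strictly below $b_s$. This proves the claim.

By (9), $m_t$ decreases to a limit $m$. If $m>0$, monotonicity of $R$ gives $m_{t+1}/m_t\le R(m/\delta)/\delta<1$ for all $t$. This forces $m_t\to0$, a contradiction. ∎

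Thus the strict inequality in [1, Theorem 1] is correct when its least-favorable prior is admitted. If only real-valued priors are allowed and some $\epsilon_s\in(0,1)$, the exact condition for convergence is $M\le\delta$. Under either convention, Theorem 1 and (10) show that $M<\delta$ is the exact condition for *geometric* convergence for every prior.

### E. The Case of Noisy Observations

The same identity gives [1, Proposition 1], whose case $S=1$ is due to [3].

**Proposition 2.** *Let $\sigma>0$ and fix finite thresholds. Then $\mathrm{fMSE}\triangleq\lim_tm_t$ exists in $[0,\infty]$, and*

$$\sup_{\underline\nu}\mathrm{fMSE}=\begin{cases}\dfrac{\sigma^2G}{1-G/\delta}&\text{if }G<\delta,\\[2mm] \infty&\text{if }G\ge\delta.\end{cases}\tag{11}$$

*The supremum is the same over bounded priors. Minimax thresholds minimize it, giving (11) with $G=M$.*

*Proof.* By Lemma 1,

$$qR(q)=\sum_s\xi_s\,\mathbb E\max\{qa_s,\min\{X_s^2,qb_s\}\},$$

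which is nondecreasing and $G$-Lipschitz in $q$. The sequence $q_{t+1}=\sigma^2+q_tR(q_t)/\delta$ is therefore monotone. Its limit $q_\infty$ is either infinite or a solution of $h(q)=1$, where

$$h(q)\triangleq\sigma^2/q+R(q)/\delta$$

is strictly decreasing.

Let $\bar q=\sigma^2/(1-G/\delta)$ if $G<\delta$, and $\bar q=\infty$ otherwise. By (7), $q_{t+1}\le\sigma^2+(G/\delta)q_t$, so $q_\infty\le\bar q$.

Conversely, fix $0<q<\bar q$, so that $\sigma^2/q+G/\delta>1$. Let $X_s$ equal $c$ with probability $\epsilon_s$ and $0$ otherwise. By (6), $R(q)\uparrow G$ as $c\to\infty$. For large $c$ we thus have $h(q)>1$, and hence $q_\infty>q$, whatever $m_0$ is.

So $\sup_{\underline\nu}q_\infty=\bar q$, and (11) follows from $\mathrm{fMSE}=\delta(q_\infty-\sigma^2)$. Finally, (11) is nondecreasing in $G$, whose minimum is $M$. ∎

## IV. An Example Without Concavity

The proof of Theorem 1 used only $\mathbb EV=0$ and $\mathbb EV^2=1$. It therefore applies to the recursion (5) for any such noise law, with $M^\pm$ defined by (3) for that law.

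For example, let $V=\pm1$ with equal probabilities. Minimizing $g$ gives $\tau=1-\epsilon$ and $M^\pm(\epsilon)=2\epsilon-\epsilon^2$. Take $S=1$, $\xi_1=1$, $\epsilon=\tau=1/2$, and $X$ uniform on $\{0,1\}$. Then (6) gives

$$qR(q)=\frac{3q}{16}+\frac14\max\Big\{\frac q4,\ \min\Big\{1,\frac{9q}4\Big\}\Big\}.$$

The slope increases at $q=4$, so the SE map is not concave and the concavity argument of [4] does not apply. Theorem 1 still places the transition at $\delta=3/4$.

## V. Conclusion

We derived the SE phase transition for non-uniformly sparse signals from the identity (6). The upper clipping level in that identity bounds the normalized loss and is attained as the noise vanishes. Its worst-case mean therefore gives both the minimax risk and the worst-case contraction factor of SE, which proves the two directions of the theorem. The identity also decides the case of equality and yields the minimax noise sensitivity.
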